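# Nested Differences of Version Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirsh proved that a set of concept definitions has a boundary-set representation exactly when it is convex and definite, and proposed nested differences of version spaces as a way to handle other sets. This paper determines how far that proposal reaches. In any language that has finitely many real parameters and is closed under monotone limits, definiteness can be dropped altogether, and convexity can be relaxed to a bound on how often a chain enters the set. This condition is necessary and sufficient. With $d$ parameters and at most $k$ entries, $O(kd2^d)$ version spaces suffice, which is optimal up to a factor $O(d)$. The paper also gives a complete criterion for the language of all axis-parallel boxes. Some hypothesis on the language is unavoidable, since for arbitrary countable languages no first-order, or even Borel, criterion exists.

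## 1 Introduction and Motivation

A version-space learner stores its candidate concept definitions by keeping only the most specific and the most general ones [Mitchell, 1982]. The main theorem of Hirsh [1991] says that this loses nothing precisely when the set of candidates is convex and definite. Neither property is stable: a union can destroy convexity, and an intersection can destroy definiteness. Hirsh left the treatment of nonconvex and nondefinite sets as an open problem, and suggested writing them as nested differences of version spaces. This leads to the following question.

Given:

- *Language:* A set $L$ of concept definitions, ordered by generality.
- *Candidates:* An arbitrary subset $C\subseteq L$.

Determine:

- Whether $C$ can be built from finitely many version spaces by set difference, and how many are needed.

The answer involves the *alternation* of $C$, the largest number of times a chain can enter $C$. Nonempty convex sets are those of alternation one. The main result (Theorem 2) concerns limit-closed languages with $d$ real parameters, a class that includes every compact subset of $\mathbb R^d$ under the coordinatewise order. In such a language,

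> $C$ is a nested difference of version spaces if and only if its alternation is finite.

No definiteness, measurability, or other regularity is required of $C$. In particular, the intersection of any family of version spaces is a nested difference whose size is bounded in terms of $d$ alone.

Theorem 3 settles the question for the unbounded language of closed ranges, which is Hirsh's running example, and for its analogue with any number of attributes. Theorem 4 shows that the size bound of Theorem 2 is nearly optimal. Theorem 5 shows that no criterion of the same logical kind holds for all languages.

## 2 Background

Later work has refined the two halves of Hirsh's criterion separately. Gunter *et al.* [1991; 1997] characterized when *finite* boundary sets survive intersection. Hirsh *et al.* [2004] avoided boundary sets by working directly with the training data.

The closest earlier result is due to De Raedt *et al.* [2002]; see also Lee and De Raedt [2003]. They showed that alternating chains determine the least number of convex sets whose union is a given set. The corresponding decomposition into differences goes back to Hausdorff [1914], and is developed for partial orders by Carton *et al.* [2018] and Borlido *et al.* [2018]. The notion of alternation, and Lemmas 2 and 3 below, come from this line of work.

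Those decompositions remove the need for convexity, but their pieces need not have boundary sets once the language has infinite chains. Choosing a different union cannot repair this, because a finite union of version spaces is always definite (the argument of [Hirsh, 1991, Theorem 7] applies). The new step here is the removal of definiteness.

The proof classifies a point by the sets of coordinates along which it can move without leaving a given downset. Miller [2020, Section 3] uses the same local information to study real-exponent monomial ideals. No result of that paper is needed here.

## 3 Terminology and Notation

A *language* $L$ is a set partially ordered by generality, $\preceq$. Every partial order arises in this way, by letting a concept cover the elements at or below it. For $X\subseteq L$, the sets ${\uparrow}X$ and ${\downarrow}X$ consist of the elements of $L$ at or above, respectively at or below, some member of $X$. An *upset* satisfies $X={\uparrow}X$, and a *downset* satisfies $X={\downarrow}X$. An *antichain* is a set of pairwise incomparable elements.

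As in [Hirsh, 1991], $C$ is *convex* if $C={\uparrow}C\cap{\downarrow}C$, and *definite* if $C\subseteq{\uparrow}\mathrm{Min}(C)\cap{\downarrow}\mathrm{Max}(C)$. A *version space* is a convex, definite set. Its boundary sets $\mathrm{Min}(C)$ and $\mathrm{Max}(C)$ may be infinite.

**Lemma 1** *The version spaces of $L$ are the sets ${\uparrow}S\cap{\downarrow}G$ with $S$ and $G$ antichains of $L$.*

**Proof:** A version space has this form, with $S$ and $G$ its boundary sets. Conversely, ${\uparrow}S\cap{\downarrow}G$ is convex. If $s\preceq c\preceq g$ with $s\in S$ and $g\in G$, then $s$ and $g$ belong to this set. They are minimal and maximal in it because $S$ and $G$ are antichains. □

**Definition 1** *A version space is a nested difference of size $1$. If $X$ and $Y$ are nested differences of sizes $m$ and $n$, then $X-Y$ is a nested difference of size $m+n$.*

Nested differences are closed under intersection, since $X\cap Y=X-(X-Y)$.

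## 4 Criteria for Representability by Nested Differences

This section proves the main result. It first defines the condition on the set and the condition on the language, and then develops the tools that replace definiteness.

### 4.1 Alternation

**Definition 2** *The alternation $\mathrm{alt}(C)$ is the supremum of the numbers $k$ for which there is a chain*
$$c_1\prec e_1\prec c_2\prec\cdots\prec e_{k-1}\prec c_k$$
*with every $c_i\in C$ and every $e_i\in L-C$. The empty set has alternation $0$.*

**Examples:** Let $L$ consist of the nonempty closed subranges of $[0,3]$.

1. The ranges of length greater than $1$ form a set of alternation $1$. It has no minimal element, so it is not a finite union of version spaces. It is nevertheless the intersection of the version spaces ${\uparrow}S_1$ and ${\uparrow}S_2$, where $S_1$ and $S_2$ contain the unit ranges with rational and with irrational endpoints.
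2. The ranges of rational length form a set of infinite alternation.

**Lemma 2** *A nested difference of size $m$ has alternation at most $m$.*

**Proof:** Take a chain as in Definition 2. Add a dummy point at each end, counted as outside all $m$ version spaces and hence outside $C$. Along this sequence membership in $C$ changes $2k$ times. At each such step, membership in one of the version spaces also changes. By convexity each version space accounts for at most two changes, so $k\le m$. □

The next lemma is the order dual of the construction in [Carton *et al.*, 2018, Proposition 7.2].

**Lemma 3** *If $1\le\mathrm{alt}(C)=k<\infty$, there are downsets $D_1\supseteq\cdots\supseteq D_{2k}$ with*
$$C=D_1-(D_2-(\cdots-D_{2k})).$$

**Proof:** Consider chains $x_1\prec\cdots\prec x_j$ that end in $C$ and whose terms are alternately inside and outside $C$. Let $D_j$ be the downset generated by the first terms of these chains. Then $C\subseteq D_1$, the $D_j$ decrease, and $D_{2k+1}=\emptyset$.

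For $x\in D_1$, take the largest $j$ with $x\in D_j$, and a chain with $x\preceq x_1$ that witnesses this. The points $x$ and $x_1$ are both inside or both outside $C$, since otherwise $x$ could be prepended to the chain. Thus $x\in C$ exactly when $j$ is odd, which is the stated formula. □

### 4.2 Limit-Closed Languages

Let $Q$ be any partial order without infinite chains, representing the symbolic attributes. Order $P=Q\times\mathbb R^d$ coordinatewise. Increasing and decreasing sequences may repeat terms. The $Q$-part of such a sequence is eventually constant. The sequence *converges* to $x$ if this constant is the $Q$-part of $x$ and the real coordinates converge to those of $x$.

**Definition 3** *A language $L\subseteq Q\times\mathbb R^d$, with the induced order, is limit-closed with $d$ parameters if every increasing or decreasing sequence in $L$ converges to an element of $L$.*

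**Examples:**

1. Every language without infinite chains is limit-closed with $d=0$.
2. Every compact subset of $\mathbb R^d$ is limit-closed.
3. Coding a range $[a,b]$ as $(-a,b)$ turns inclusion into the coordinatewise order. Hence the nonempty closed boxes inside a fixed box in $\mathbb R^n$ form a limit-closed language with $d=2n$. So do the cubes among them.
4. Conjoining any of these with finitely many finite-valued attributes leaves $d$ unchanged.

For the rest of Section 4, $L\subseteq P$ is limit-closed.

**Lemma 4** *If $X\subseteq L$ contains the limits of its increasing sequences, then $X\subseteq{\downarrow}\mathrm{Max}(X)$. Dually, if it contains the limits of its decreasing sequences, then $X\subseteq{\uparrow}\mathrm{Min}(X)$.*

**Proof:** A nonempty chain $K\subseteq X$ has finitely many $Q$-parts, and so a greatest one. On the members of $K$ with that $Q$-part, the sum of the real coordinates is an order embedding into $\mathbb R$. Hence $K$ has a cofinal increasing sequence, whose limit is an upper bound of $K$ in $X$. Zorn's lemma gives the first claim, and the second is symmetric. □

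Taking $X=L$ and applying Lemma 1 shows that $L$ is a version space. So are ${\uparrow}A$ and ${\downarrow}A$ for every antichain $A\subseteq L$.

### 4.3 Flat Sets

The letters $I$ and $M$ denote subsets of $\{1,\dots,d\}$. The point $x+\delta\mathbf 1_I\in P$ is obtained from $x$ by adding $\delta$ to the real coordinates in $I$. It need not belong to $L$.

**Definition 4** *A subset of $P$ is $I$-flat if any two comparable members agree in all real coordinates outside $I$.*

For a downset $E$ and an upset $U$ of $P$, put
$$E_I=\{x\mid x+\delta\mathbf 1_I\in E\text{ for some }\delta>0\},$$
$$U^I=\{x\mid x-\delta\mathbf 1_I\in U\text{ for some }\delta>0\}.$$
These are a downset contained in $E$ and an upset contained in $U$. Both shrink as $I$ grows, and any witness $\delta$ can be replaced by a smaller one. Now put
$$T(E,I)=E_I-\bigcup_{j\notin I}E_{I\cup\{j\}},\qquad T^*(U,I)=U^I-\bigcup_{j\notin I}U^{I\cup\{j\}}.$$
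Every $x\in E$ lies in some $T(E,I)$, namely for any maximal $I$ with $x\in E_I$. Likewise the sets $T^*(U,I)$ cover $U$.

**Lemma 5** *The set $T(E,I)$ is convex in $P$, is $I$-flat, and contains the limits of its convergent decreasing sequences. The same holds for $T^*(U,I)$ with increasing sequences.*

**Proof:** By symmetry it suffices to treat $T=T(E,I)$. It is a difference of downsets, hence convex.

For flatness, suppose $x\preceq y$ in $T$ and $x_j<y_j$ for some $j\notin I$. Choose $0<\delta\le y_j-x_j$ with $y+\delta\mathbf 1_I\in E$. Then $x+\delta\mathbf 1_{I\cup\{j\}}\preceq y+\delta\mathbf 1_I$, so $x\in E_{I\cup\{j\}}$, a contradiction.

For limits, let $x^{(n)}\in T$ decrease to $x$. Then $x\in E_I$, and by flatness every $x^{(n)}$ agrees with $x$ in the real coordinates outside $I$. Suppose $x+\delta\mathbf 1_{I\cup\{j\}}\in E$ with $j\notin I$ and $\delta>0$. For large $n$,
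$$x^{(n)}+\tfrac{\delta}{2}\mathbf 1_{I\cup\{j\}}\preceq x+\delta\mathbf 1_{I\cup\{j\}},$$
which contradicts $x^{(n)}\in T$. Thus $x\in T$. □

The next lemma covers an upset by a bounded number of flat sets that are closed under *decreasing* limits. These will supply the $S$-sets.

**Lemma 6 (Covering)** *Let $U$ be an upset of $P$. For $0\le r\le d$ define the downset*
$$E(r)=P-\bigcup_{|M|>r}U^M.$$
*Every $y\in U$ lies in $T(E(r),I)\cap U^I$ for some pair $(r,I)$ with $|I|\le r\le d$.*

**Proof:** Choose $M$ of largest size with $y\in U^M$, and let $r=|M|$. Then $y\in E(r)$, so $y\in T(E(r),I)$ for some $I$. Choose $\delta>0$ with
$$z=y+\delta\mathbf 1_I\in E(r)\quad\text{and}\quad y-\delta\mathbf 1_M\in U.$$
Since $z-\delta\mathbf 1_{I\cup M}\succeq y-\delta\mathbf 1_M$, the point $z$ lies in $U^{I\cup M}$. As $z\in E(r)$, this forces $|I\cup M|\le r$, so $I\subseteq M$. Hence $|I|\le r$ and $y\in U^M\subseteq U^I$. □

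A flat set in this cover may also contain points outside $U$. One version space suffices to remove them all.

**Lemma 7 (Separation)** *Let $U$ be an upset of $P$, and let $T$ be convex in $P$ and $I$-flat. There is a version space $W$ of $L$ that contains $(L\cap T)-U^I$ and is disjoint from $U^I$.*

**Proof:** Let $R$ be the upset of $P$ generated by $T$, and put
$$Z=\Big(L\cap\bigcup_{M\subseteq I}T^*(R,M)\Big)-U^I.$$

First, $Z$ contains $(L\cap T)-U^I$. Any $x\in T$ lies in $T^*(R,M)$ for some $M$. Then some point $x-\delta\mathbf 1_M$ with $\delta>0$ lies between a member of $T$ and $x$, so it belongs to $T$ by convexity. Flatness gives $M\subseteq I$.

Second, $Z$ contains the limits of its increasing sequences. Let $z^{(n)}\in Z$ increase to $z\in L$. After passing to a subsequence, all terms lie in a single $T^*(R,M)$ with $M\subseteq I$. By Lemma 5, $z$ lies there too, and the terms agree with $z$ in the real coordinates outside $I$. Thus for each $\delta>0$ and all large $n$,
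$$z-\delta\mathbf 1_I\preceq z^{(n)}-\tfrac{\delta}{2}\mathbf 1_I.$$
The right side is outside $U$ because $z^{(n)}\notin U^I$, so the left side is outside $U$ as well. Hence $z\notin U^I$, and $z\in Z$.

By Lemma 4 the version space $W={\downarrow}\mathrm{Max}(Z)$ contains $Z$. It is disjoint from the upset $U^I$ because $Z$ is. □

### 4.4 Representability by Nested Differences

The two lemmas give a normal form for upsets that assumes no definiteness.

**Theorem 1** *Let $L$ be limit-closed with $d$ parameters, and let $p=(d+2)2^{d-1}$. Every upset $X$ of $L$ can be written as*
$$X=N\cup(V_1-W_1)\cup\cdots\cup(V_p-W_p),$$
*where $N$ and all $V_\alpha$ and $W_\alpha$ are version spaces of $L$.*

**Proof:** Let $U$ be the upset of $P$ generated by $X$, so that $L\cap U=X$. The number of pairs $\alpha=(r,I)$ with $|I|\le r\le d$ is $\sum_I(d+1-|I|)=p$. For each pair put
$$T_\alpha=T(E(r),I),\qquad F_\alpha=L\cap T_\alpha\cap U^I.$$
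By Lemma 6, $X$ is the union of the $F_\alpha$. Choose a maximal antichain $A_\alpha$ of $F_\alpha$, and define
$$V_\alpha={\uparrow}\mathrm{Min}(L\cap T_\alpha)\cap{\downarrow}A_\alpha,\qquad N={\uparrow}\bigcup_\alpha A_\alpha.$$
Let $W_\alpha$ be given by Lemma 7 for $U$, $T_\alpha$, and $I$.

Each $V_\alpha$ is a version space by Lemma 1. A finite union of antichains has no infinite chain, so $N={\uparrow}\mathrm{Min}(\bigcup_\alpha A_\alpha)$ is a version space too.

For $\supseteq$: The set $N$ lies in $X$ because $X$ is an upset containing each $A_\alpha$. Convexity of $T_\alpha$ gives $V_\alpha\subseteq L\cap T_\alpha$. The choice of $W_\alpha$ then gives $V_\alpha-W_\alpha\subseteq F_\alpha\subseteq X$.

For $\subseteq$: Let $y\in F_\alpha$. By maximality of $A_\alpha$, the point $y$ is comparable with some $a\in A_\alpha$. If $a\preceq y$, then $y\in N$. Otherwise $y\in{\downarrow}A_\alpha$. Lemmas 4 and 5 give $y\in{\uparrow}\mathrm{Min}(L\cap T_\alpha)$, so $y\in V_\alpha$. Finally, $y\notin W_\alpha$ because $y\in U^I$. □

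**Theorem 2 (Main Theorem)** *Let $L$ be limit-closed with $d$ parameters. A set $C\subseteq L$ is a nested difference of version spaces if and only if $\mathrm{alt}(C)$ is finite. If $\mathrm{alt}(C)=k\ge1$, the least size of such a representation lies between $k$ and $(d+4)2^{d+1}k$.*

**Proof:** Lemma 2 gives necessity and the lower bound. For the converse, the empty set is a version space, so assume $k\ge1$. By Theorem 1, every downset of $L$ has the form
$$\big(\cdots\big((L-N)-(V_1-W_1)\big)-\cdots\big)-(V_p-W_p).$$
This is a nested difference of size $2p+2\le(d+4)2^d$. Substituting such expressions for the $2k$ downsets of Lemma 3 gives the upper bound. □

Hirsh's Corollary 1 allows an intersection of two version spaces to be represented only when it is definite. Since every intersection of convex sets is convex, that restriction now disappears.

**Corollary 1** *In a limit-closed language with $d$ parameters, the intersection of any family of version spaces is a nested difference of size at most $(d+4)2^{d+1}$.*

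The theorem also identifies the languages in which *all* sets can be represented.

**Corollary 2** *Let $L$ be any language. Every subset of $L$ is a nested difference if and only if there is a finite bound on the lengths of chains in $L$.*

**Proof:** If there is a bound, Theorem 2 applies with $d=0$. Otherwise choose pairwise disjoint finite chains of unbounded lengths, and let $C$ consist of every second element of each. Then $\mathrm{alt}(C)=\infty$, and Lemma 2 applies. □

## 5 The Language of All Boxes

This section treats the language $B_n$ of all nonempty boxes $[a_1,b_1]\times\cdots\times[a_n,b_n]$ with real endpoints. It is not limit-closed, because boxes can grow without bound. Exactly one further condition is needed.

**Theorem 3** *A set $C\subseteq B_n$ is a nested difference of version spaces if and only if $\mathrm{alt}(C)$ is finite and some box is contained in no member of $C$.*

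**Proof:** Put $d=2n$ and code each range as $(-a,b)$. Write $i'$ for the coordinate paired with $i$. Then $L=B_n$ is the upset $\{c\in\mathbb R^d\mid c_i+c_{i'}\ge0\text{ for all }i\}$ of $\mathbb R^d$.

For necessity, the alternation is finite by Lemma 2. The second condition is trivial for empty $C$. Otherwise $C$ lies in the leftmost version space $V$ of its expression, and a box strictly containing a maximal element of $V$ is contained in no member of $V$.

For sufficiency, let $z$ be a box contained in no member of $C$. The proof has three steps.

*Enclosing $C$.* Let $S_0$ be the antichain of one-point boxes, and let
$$G_0=\Big\{g\ \Big|\ g_i>z_i\text{ for all }i,\ \ \prod_i(g_i-z_i)=1\Big\}.$$
This is an antichain of $L$. Each $c\in C$ has $c_i<z_i$ for some $i$. Choosing $g_j>\max(c_j,z_j)$ for $j\ne i$ and solving for $g_i$ gives a member of $G_0$ above $c$. So $C$ lies in the version space $H={\uparrow}S_0\cap{\downarrow}G_0$.

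Let $\mathcal A$ be the family of sets $X\subseteq L$ for which $H\cap X$ is a nested difference. It is closed under complement and intersection, so it is a Boolean algebra. For an antichain $A\subseteq L$ it contains ${\uparrow}A$, because $H\cap{\uparrow}A=H\cap({\uparrow}A\cap{\downarrow}G_0)$. Similarly it contains ${\downarrow}A$. It remains to show that $C\in\mathcal A$.

*Downsets that ignore a coordinate.* Let $Z$ be a downset of $L$ such that two boxes differing only in coordinate $i$ are both inside or both outside $Z$. Put
$$\Sigma=\Big\{c\in L\ \Big|\ c_i+c_{i'}=\exp\Big(-\sum_{j\ne i,i'}c_j\Big)\Big\}.$$
The left side of this equation minus the right side is strictly increasing in every coordinate, so $\Sigma$ is an antichain. Every $c\in L$ can be moved to a point $\sigma\in\Sigma$ by changing only coordinate $i$. Then $c$ and $\sigma$ are comparable, and $c\in Z$ if and only if $\sigma\in Z$. It follows that
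$$Z={\downarrow}(\Sigma\cap Z)\ \cup\ \big({\uparrow}\Sigma-{\uparrow}(\Sigma-Z)\big).$$
Indeed, if $c\in Z$, then $c$ is in the first term when $c\preceq\sigma$ and in the second when $\sigma\preceq c$. If $c\notin Z$, it is not in the first term. If moreover $c\in{\uparrow}\Sigma$, then $\sigma\preceq c$ because $\Sigma$ is an antichain, so $c\in{\uparrow}(\Sigma-Z)$. This proves the identity, and hence $Z\in\mathcal A$.

*Eliminating infinite endpoints.* Let $\bar L$ be the closure of $L$ in $[-\infty,\infty]^d$. Applying $\arctan$ to each coordinate shows that $\bar L$ is limit-closed. Since $L$ is convex in $\bar L$, the alternation of $C$ is the same in both. By Theorem 2, $C$ is a nested difference of version spaces of $\bar L$.

Consider one of these, with boundary sets $S$ and $G$. Every point of $\bar L-L$ has a coordinate equal to $+\infty$, since $c_i=-\infty$ forces $c_{i'}=+\infty$. The part of this version space lying in $L$ is therefore
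$${\uparrow}(S\cap L)\cap\big({\downarrow}(G\cap L)\cup Z_1\cup\cdots\cup Z_d\big),$$
where $Z_i=\{c\in L\mid c\preceq g\text{ for some }g\in G\text{ with }g_i=+\infty\}$. Each $Z_i$ belongs to $\mathcal A$ by the previous step. So the displayed set belongs to $\mathcal A$, and hence so does $C$. □

## 6 The Size of Nested Differences

This section shows that the exponential factor in Theorem 2 is needed, and that its base is correct. The construction contains many blocks, each requiring a particular point to appear in some $G$-set. These points form a chain, so no $G$-set can serve two blocks.

**Theorem 4** *For all $d\ge2$ and $k\ge1$ there are a countable compact language $L\subseteq\mathbb R^d$ and a set $C\subseteq L$ of alternation $k$ that is not a Boolean combination of fewer than $(2^{d-1}-1)k$ version spaces.*

**Proof:** Let $m=2^{d-1}-1$. List the nonempty subsets of $\{1,\dots,d-1\}$ as $I_1,\dots,I_m$ in order of nondecreasing size. A *block* is a pair $b=(j,t)$ with $1\le j\le k$ and $1\le t\le m$, and $j$ is its *level*. Let $L$ consist of the points
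$$p_b(n,e)=\Big(-\tfrac1n\mathbf 1_{I_t},\ t+e\Big)+j(m+1)(1,\dots,1),$$
where $n\in\{1,2,\dots,\infty\}$, $1/\infty=0$, and $e\in\{0,\frac12,\frac13,\dots\}$. This set is countable and compact. Call a point *axial* if $n=\infty$. The order has three properties:

1. Every point of a lower level is below every point of a higher level.
2. The axial points form a chain. Also, $p_{(j,t)}(n,e)\preceq p_{(j,t')}(\infty,e')$ exactly when $t+e\le t'+e'$.
3. Within its level, the points at or below a nonaxial point $p_b(n,e)$ are exactly the $p_b(n',e')$ with $n'\le n$ and $e'\le e$.

The first two are immediate. For the third, suppose $p_{(j,s)}(n',e')\preceq p_{(j,t)}(n,e)$ with $n<\infty$. The last coordinate gives $s\le t$, and the others give $I_t\subseteq I_s$. Since $|I_s|\le|I_t|$, it follows that $s=t$.

Let $C$ consist of all $p_b(n,0)$ with $n<\infty$. It is a downset within each level, and each member lies below an axial point of its level. Hence $\mathrm{alt}(C)=k$.

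*Claim.* Let $V$ be a version space with boundary sets $S$ and $G$, and let $b=(j,t)$ be a block with $p_b(\infty,0)\notin G$. For every sufficiently large finite $n$, and then every sufficiently small $e>0$, the set $V$ contains both or neither of $x=p_b(n,0)$ and $y=p_b(n,e)$.

Since $x\preceq y$, it suffices to show that $x\in{\downarrow}G$ implies $y\in{\downarrow}G$, and that $x\notin{\uparrow}S$ implies $y\notin{\uparrow}S$.

The antichain $G$ contains at most one point $p_b(n',0)$, and $n'$ is then finite. Take $n$ larger than this $n'$, if there is one. Suppose $x\preceq g\in G$. Then $g$ has a higher level, or $g=p_b(n'',e')$ with $n''\ge n$ and $e'>0$, or $g=p_{(j,t')}(\infty,e')$ with $t'+e'>t$. In each case $y\preceq g$ for small $e$.

Now suppose $x\notin{\uparrow}S$. By properties 1 and 3, a member of $S$ at or below $y$ must be $p_b(n',e')$ with $n'\le n$ and $0<e'\le e$. The antichain $S$ contains at most one point of block $b$ for each $n'$. So for small $e$ there is no such member. This proves the claim.

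Given fewer than $mk$ version spaces, property 2 provides a block $b$ whose point $p_b(\infty,0)$ is in none of their $G$-sets. Choose $n$, and then $e$, to satisfy the claim for all of them. None of the version spaces distinguishes $x\in C$ from $y\notin C$, so $C$ is not a Boolean combination of them. □

Theorem 2 also fails with infinitely many parameters. Use a single unshifted level with blocks $t=1,2,\dots$ and $I_t=\{t\}$, replace the coordinate $t+e$ by $-1/(t+e)$, and add the origin as a greatest axial point. This language is compact in the product topology. The set $C$ is convex, and the same claim shows that it is not a finite Boolean combination of version spaces.

## 7 Arbitrary Languages

Hirsh's criterion is valid in every language. This section shows that nothing comparable is possible for nested differences, even those of size two.

On a fixed countable set $\Omega$, a partial order together with a subset $C$ is a point of the Cantor space $2^{\Omega\times\Omega}\times2^\Omega$. A *Borel criterion* is a Borel subset of this space. Any condition built from $\preceq$ and membership in $C$, using quantifiers over concept definitions and countable Boolean operations, is Borel. Convexity, definiteness, and finite alternation are all of this kind.

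The proof uses the theorem of Lusin and Sierpiński that the well-orders do not form a Borel subset of the space of linear orders on the positive integers [Kechris, 1995, Section 27].

**Theorem 5** *No Borel criterion holds whenever $C$ is a difference of two version spaces and fails whenever $C$ is not a nested difference. This remains true when $C$ is required to be convex and the language to be isomorphic to a family of rational subranges of $[-3,5]$.*

**Proof:** Given a linear order $\lhd$ on the positive integers, choose an embedding $h$ of it into the rationals of $(0,1)$. Order the set $\Omega$ of symbols $a_n,b_n,g_n$, for $n\ge1$, by comparing the points
$$a_n=\big(-\tfrac1n,-\tfrac1n\big),\qquad b_n=\big(\tfrac1n,\tfrac1n\big),\qquad g_n=\big(-\tfrac1n,\ 2+h(n)\big).$$
Sending $(u,v)$ to $[-2-u,\,2+v]$ realizes this order by rational subranges of $[-3,5]$. Its strict comparabilities are as follows:

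- $a_1\prec a_2\prec\cdots\prec b_2\prec b_1$.
- $a_m\prec g_n$ when $m\le n$.
- $g_m\prec g_n$ when $m<n$ and $m\lhd n$.

The order thus depends continuously on $\lhd$ and not on $h$. Let $C=\{a_1,a_2,\dots\}$, which is convex.

Suppose $\lhd$ is not a well-order. Then there are $n_1<n_2<\cdots$ that decrease under $\lhd$, and the points $g_{n_i}$ form an antichain $G$. The version space $V={\uparrow}\{a_1\}\cap{\downarrow}G$ contains every $a_n$ and no $b_n$. Let $W$ consist of the $g_n$ in $V$. It is an upset of $V$, so it is convex. It contains $G$, and each member has only finitely many elements below it, so it is definite. Hence $C=V-W$ is a difference of two version spaces.

Suppose $\lhd$ is a well-order. An infinite antichain would contain infinitely many $g_n$ and so give an infinite $\lhd$-decreasing sequence. Every version space therefore has finite boundary sets. For any fixed $f\in\Omega$ and all large $n$,
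$$f\preceq a_n\iff f\preceq b_n,\qquad a_n\preceq f\iff b_n\preceq f.$$
So, given finitely many version spaces, none distinguishes $a_n$ from $b_n$ once $n$ is large. Hence $C$ is not a nested difference.

A Borel criterion as in the statement would thus make the set of well-orders Borel, which is impossible. □

These languages are bounded and have only two parameters. The only hypothesis of Theorem 2 that they lack is closure under limits.

## 8 Concluding Remarks

In limit-closed languages with finitely many parameters, allowing differences replaces convexity and definiteness by the single condition of finite alternation. For unrestricted boxes one more condition is needed, and for arbitrary languages no Borel condition will do.

Two matters remain open. For $d\ge2$ the worst-case size lies between $(2^{d-1}-1)k$ and $(d+4)2^{d+1}k$, and it is not determined here whether the factor $d$ is needed. Also, size counts version spaces rather than the elements of their boundary sets. As in Hirsh's theorem those sets may be infinite, and here they are chosen with Zorn's lemma. An effective construction for finitely described sets would be needed to turn Theorem 1 into a learning algorithm.

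## References

[Borlido *et al.*, 2018] C. Borlido, M. Gehrke, A. Krebs, and H. Straubing. Difference hierarchies and duality with an application to formal languages. arXiv:1812.01921, 2018.

[Carton *et al.*, 2018] O. Carton, D. Perrin, and J.-É. Pin. A survey on difference hierarchies of regular languages. *Logical Methods in Computer Science*, 14(1), 2018. arXiv:1702.08023.

[De Raedt *et al.*, 2002] L. De Raedt, M. Jaeger, S. D. Lee, and H. Mannila. A theory of inductive query answering. In *Proceedings of the IEEE International Conference on Data Mining*, 2002.

[Gunter *et al.*, 1991] C. A. Gunter, T.-H. Ngair, P. Panangaden, and D. Subramanian. The common order-theoretic structure of version spaces and ATMS's. In *Proceedings of the National Conference on Artificial Intelligence*, pages 500–505, 1991.

[Gunter *et al.*, 1997] C. A. Gunter, T.-H. Ngair, and D. Subramanian. The common order-theoretic structure of version spaces and ATMSs. *Artificial Intelligence*, 95(2):357–407, 1997.

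[Hausdorff, 1914] F. Hausdorff. *Grundzüge der Mengenlehre*. Veit, Leipzig, 1914.

[Hirsh, 1991] H. Hirsh. Theoretical underpinnings of version spaces. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 1991.

[Hirsh *et al.*, 2004] H. Hirsh, N. Mishra, and L. Pitt. Version spaces and the consistency problem. *Artificial Intelligence*, 156(2):115–138, 2004.

[Kechris, 1995] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, New York, 1995.

[Lee and De Raedt, 2003] S. D. Lee and L. De Raedt. An algebra for inductive query evaluation. In *Proceedings of the IEEE International Conference on Data Mining*, 2003.

[Miller, 2020] E. Miller. Essential graded algebra over polynomial rings with real exponents. arXiv:2008.03819, 2020.

[Mitchell, 1982] T. M. Mitchell. Generalization as search. *Artificial Intelligence*, 18(2):203–226, 1982.
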